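# Regularized Nonlinear Regression with Ill-Conditioned Information: Sharp Thresholds for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

In system identification, some combinations of parameters are often determined far less accurately than others. Yoon et al. proved the oracle property of penalized nonlinear least squares when every eigenvalue of the information matrix grows like the sample size $n$. We determine how slowly the smallest eigenvalue may grow. First, we prove the oracle property outside a set of true parameters of vanishing volume, provided that this eigenvalue grows faster than $n^{1/k}$ for models with $k$ derivatives, or faster than $(\log n)^2$ for models analytic in the parameter. For jointly analytic models with inputs in a compact set, it need only diverge. With an extra power of $\log n$, the result holds at almost every fixed parameter. Above $\sqrt n$ it holds at every parameter. The errors need only a finite variance. Second, we give conditions under which the result applies to every global minimizer. Third, we show that the thresholds are exact: at $n^{1/k}$ and $(\log n)^2$ there are models in which no estimator has the oracle limit law on a set of positive measure.

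## 1 Introduction

A model can be identifiable and still be poorly determined by its data. In many physical and biological models, the eigenvalues of the information matrix are spread over several orders of magnitude [1]. Yoon et al. [2] addressed this problem by penalizing deviations from typical parameter values, so that only a few key parameters are estimated.

To state their result, let $y_i=f(x_i;\theta_0)+\epsilon_i$, where the inputs are nonrandom and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The criterion is
$$
Q_n(\theta)=S_n(\theta)+n\sum_{j=1}^p p_{\lambda_n}(|\theta_j|),\qquad S_n(\theta)=\sum_{i=1}^n\{y_i-f(x_i;\theta)\}^2 .
$$
Following Fan and Li [3], they showed that a root-$n$-consistent local minimizer exists, finds the zero coordinates, and is asymptotically normal in the others. They assume that the information matrix divided by $n$ has a positive definite limit. Its condition number is therefore bounded.

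Later work has relaxed other assumptions. You et al. [4] allow dependent errors, but the information still has a positive definite limit after scalar normalization. Yoshida and Yoshida [5] allow non-identifiable models whose identified components converge at a common rate. Gauss and Nagler [6] let the dimension diverge. Zhao, Yin and Bai [7] obtain support recovery without persistent excitation for models that are linear in the parameters.

Other rates of information growth have been studied without a penalty [8–11], with normality obtained by linearizing the model. If the smallest eigenvalue is $\rho_n$, the estimation error has order $\rho_n^{-1/2}$, and the Taylor remainder can have norm $\sqrt n/\rho_n$. Linearization thus requires $\rho_n\gg\sqrt n$, unless the model has special structure as in [12]. The same barrier appears in minimum distance estimation as the requirement of a rate faster than $n^{1/4}$ [13].

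Geometry suggests a way past this barrier. Bates and Watts [14] separated the curvature of the model surface from that of its parametrization. Andrews and Mikusheva [15] based tests on bounds for the former, and Transtrum, Machta and Sethna [16] observed that it is comparatively small in many ill-conditioned models. We prove that, at most parameter values, both the surface and each coordinate function on it are asymptotically flat on the scale of the noise.

This paper makes three contributions. First, we prove the oracle property under the following growth conditions.

| Model | Growth of $\rho_n$ | True parameters covered |
|---|---|---|
| Two derivatives, result of [2] | $\rho_n\asymp n$ | all |
| Two derivatives | $\rho_n\gg\sqrt n$ | all |
| $k\ge2$ derivatives | $\rho_n\gg n^{1/k}$ | all but a vanishing volume |
| Analytic in $\theta$ | $\rho_n\gg(\log n)^2$ | all but a vanishing volume |
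| Jointly analytic, compact input set | $\rho_n\to\infty$ | all but a vanishing volume |

The second row is the range accessible to linearization. To our knowledge the last three rows are new below $\sqrt n$, even without a penalty. Second, we extend the result from local to global minimizers. Finally, we show that none of the four thresholds can be lowered. Section 2 states the results, and Section 3 gives an example in which linearization fails.

## 2 Consistency and Oracle Properties

Let $\Theta\subset\mathbb R^p$ be a compact box. Write $\theta=(b,c)$ with $b\in\mathbb R^s$, $s\geq1$, and $\theta_0=(\beta,0)$. The active part $\beta$ ranges over a compact set $B$ whose points have no zero coordinate, and $B\times\{0\}$ lies in the interior of $\Theta$. Put
$$
f_i=f(x_i;\cdot),\qquad F=(f_1,\dots,f_n)^T,\qquad G(b)=F(b,0),\qquad J_n(b)=\dot G(b)^T\dot G(b),
$$
where a dot denotes the Jacobian. We write $|\cdot|$ for Euclidean or Hermitian norms and $\|\cdot\|$ for the operator norm. Constants $C$ do not depend on $n$ or $\beta$.

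**Assumption 1 (Nonlinear function).**

1. One of the following holds, and defines the threshold $t_n$.
   - (a) For an integer $k\ge2$, each $f_i$ is $k$ times differentiable near $\Theta$, and $L_i=\max_{1\le|\alpha|\le k}\sup_\Theta|\partial^\alpha f_i|$ satisfies $\sum_{i\le n}L_i^2=O(n)$. Set $t_n=n^{1/k}$.
   - (b) The $f_i$ extend holomorphically to a fixed complex neighborhood $V$ of $\Theta$, and $\sum_{i\le n}\sup_V|f_i|^2=O(n)$. Set $t_n=(\log n)^2$.
   - (c) The inputs lie in a compact subset $\mathcal X$ of a Euclidean space, and $f$ is real analytic near $\mathcal X\times\Theta$. Set $t_n=1$.
2. For large $n$ and all $\beta\in B$, the smallest eigenvalue of $J_n(\beta)$ is at least $\rho_n$, where $\rho_n>0$ is nondecreasing.
3. $\max_{i\le n}\sup_{\beta\in B}|\nabla f_i(\beta,0)|^2=o(\rho_n)$.
4. $\rho_n/t_n\to\infty$.

As smoothness conditions, (c) implies (b), and (b) implies (a) for every $k$. Condition 2 concerns only the active coordinates. Condition 3 follows from condition 4 when the gradients are bounded.

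**Assumption 2 (Penalty function).** The function $p_{\lambda_n}$ is continuous on $[0,\infty)$, vanishes at $0$, and has a derivative $q_{\lambda_n}$ on $(0,\infty)$. Moreover:

1. $n\rho_n^{-1/2}\sup_{t\in K}|q_{\lambda_n}(t)|\to0$ for every compact $K\subset(0,\infty)$.
2. $n^{1/2}\inf_{0<t\le Mn^{-1/2}}q_{\lambda_n}(t)\to\infty$ for every $M>0$.

**Remark 1.** The SCAD, MCP and hard thresholding penalties satisfy Assumption 2 whenever $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. As in [2], the unweighted $L_1$ penalty cannot satisfy both parts.

For a differentiable map $P$ of $s$ variables and $I\subset\{1,\dots,s\}$, let
$$
\omega_I(P;b)=\bigwedge_{j\in I}\partial_jP(b),\qquad\omega_\emptyset=1 .
$$
This is the vector of all maximal minors of the columns of $\dot P(b)$ indexed by $I$. Let $\mathbb D(\beta,r)$ be the closed complex polydisc with center $\beta$ and radius $r$. The following lemma identifies the parameters at which the oracle property will hold.

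**Lemma 1.** *Under Assumption 1 there are measurable sets $B_n\subset B$ with $\operatorname{vol}(B\setminus B_n)\to0$, and radii $r_n\to0$ with $r_n\sqrt{\rho_n}\to\infty$, such that the following holds for large $n$. For each $\beta\in B_n$ there is a holomorphic map $P$ near $\mathbb D(\beta,r_n)$, real at real points, with*
$$
|\omega_I(P;z)|\le2e^s|\omega_I(P;\beta)|\quad\text{for all }I\text{ and }z\in\mathbb D(\beta,r_n),\tag{2.1}
$$
$$
\sup\|\dot G-\dot P\|+\mathbb E\sup|(\dot G-\dot P)^T\epsilon|=o(\sqrt{\rho_n}).\tag{2.2}
$$
*The suprema are over the real points of the polydisc, and (2.2) is uniform in $\beta$. In addition:*

*(i) If $\rho_n/\sqrt n\to\infty$, one can take $B_n=B$.*

*(ii) In cases (a) and (b), if $\rho_n\ge t_n(\log n)^{4s+12}$ for large $n$, one can arrange that almost every $\beta\in B$ belongs to $B_n$ for all large $n$.*

Below, the true value $\beta=\beta_n$ may be any sequence with $\beta_n\in B_n$. The conclusions are therefore uniform over $B_n$. Under (i) they hold at every fixed $\beta$, and under (ii) at almost every fixed $\beta$.

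We call $\hat\theta=(\hat b,\hat c)$ **rate-consistent** if
$$
|\hat b-\beta|=O_p(\rho_n^{-1/2}),\qquad|\hat c|=O_p(n^{-1/2}),\qquad|F(\hat\theta)-F(\theta_0)|=O_p(1).
$$
When $\rho_n\asymp n$, this is exactly root-$n$-consistency.

**Theorem 1.** *Under Assumptions 1 and 2, for $\beta\in B_n$, there is a rate-consistent sequence that is a local minimizer of $Q_n$ with probability tending to one.*

Our main result gives the oracle property. Put $\tau_j(b)^2=(J_n(b)^{-1})_{jj}$ and $\tau_j=\tau_j(\beta)$, and let $\Sigma_n$ be the correlation matrix of $J_n(\beta)^{-1}$.

**Theorem 2.** *Under Assumptions 1 and 2, for $\beta\in B_n$, every rate-consistent local minimizer of $Q_n$ has the following properties.*

*(i) $\Pr(\hat c=0\text{ and }\hat b_j\ne0\text{ for all }j\le s)\to1$.*

*(ii) For $j\le s$,*
$$
\hat b_j-\beta_j=\big[J_n(\beta)^{-1}\dot G(\beta)^T\epsilon\big]_j+o_p(\tau_j),\qquad\tau_j(\hat b)/\tau_j\overset p\to1 .
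$$
*The bounded Lipschitz distance between the law of $\big((\hat b_j-\beta_j)/(\sigma\tau_j)\big)_{j\le s}$ and $N(0,\Sigma_n)$ tends to zero.*

*(iii) $\{S_n(\theta_0)-S_n(\hat\theta)\}/\sigma^2\overset d\to\chi^2_s$.*

**Remark 2.** To recover Theorems 1 and 2 of [2], take a small cube $\Theta$ around $\theta_0$, $B=\{\beta\}$, $k=2$, and $\rho_n$ a small multiple of $n$. Their conditions on $f$ imply Assumption 1; in particular, convergence of the normalized information gives condition 3. Assumption 2 is then their condition on $q_{\lambda_n}$ read locally uniformly, which is automatic for concave penalties. Lemma 1(i) applies, and if $J_n(\beta)/n\to\Gamma_{11}$ we obtain $\sqrt n(\hat b-\beta)\to N(0,\sigma^2\Gamma_{11}^{-1})$. This agrees with their Appendix C. The covariance $2\Gamma_{11}\sigma^2$ in their theorem statement should read $4\Gamma_{11}\sigma^2$.

With global identifiability, there is no need to choose among local minimizers.

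**Theorem 3.** *Let Assumption 1 hold in case (a), and let Assumption 2 hold. Suppose that $p_{\lambda_n}$ is nondecreasing, that $np_{\lambda_n}(t)=o(\rho_n)$ for each $t$, and that for large $n$*
$$
|F(\theta)-F(\theta_0)|^2\ge\rho_n|\theta-\theta_0|^2\qquad(\theta\in\Theta,\ \theta_0\in B\times\{0\}).\tag{2.3}
$$
*Suppose also that $\mathbb E|\epsilon_1|^\gamma<\infty$ and $n^{p/(\gamma k)}=O(\rho_n)$ for some $\gamma\ge2$. Then, for all $\beta\in B$, every global minimizer of $Q_n$ on $\Theta$ is rate-consistent and satisfies Theorem 2(i). For $\beta\in B_n$ it also satisfies (ii) and (iii).*

The extra growth condition is automatic if $\gamma\ge p$. If (a) holds for every $k$, then a finite variance and any polynomial growth of $\rho_n$ suffice. For SCAD, the tuning conditions are $1\ll n\lambda_n^2\ll\rho_n$.

The last theorem shows that no other estimator can improve the thresholds.

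**Theorem 4.** *Fix case (a) with any $k\ge2$, or case (b). Let $\rho_n\uparrow\infty$ have bounded increments, with $\liminf\rho_n/t_n<\infty$. There is a model with $p=s=1$, $B=[1,2]$ and $N(0,1)$ errors that satisfies conditions 1–3 of Assumption 1 and (2.3), and has the following property. For every estimator $\tilde\beta_n$, the function*
$$
\beta\mapsto\sup_y\Big|\Pr\nolimits_\beta\big\{J_n(\beta)^{1/2}(\tilde\beta_n-\beta)\le y\big\}-\Phi(y)\Big|
$$
*fails to converge to zero in measure on every subset of $B$ of positive measure.*

Appendix A contains two auxiliary inequalities. Lemma 1 is proved in Appendix B, Theorems 1 and 2 in Appendix C, and Theorems 3 and 4 in Appendices D and E.

## 3 Application to an Input Approaching a Set Point

### 3.1 Parametric model

Let one input settle to a set point while a second input alternates:
$$
f_i(\theta)=\theta_1e^{\theta_2x_i}+(-1)^i\theta_3,\qquad x_i=1+\lceil i/2\rceil^{-a},\qquad0<a\le\tfrac12 .
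$$
Take $\Theta=[\frac12,3]^2\times[-1,1]$ and $B=[1,2]^2$, so that the true $\theta_3$ is zero. This is case (c).

The cross terms involving $\theta_3$ in $|F(\theta)-F(\theta_0)|^2$ cancel within each pair of observations. Also,
$$
|\theta_1e^{\theta_2x}-\beta_1e^{\beta_2x}|\asymp|\log(\theta_1/\beta_1)+(\theta_2-\beta_2)x|\qquad(1\le x\le2).
$$
Comparison with straight-line regression gives (2.3) with $\rho_n\asymp\sum_i(x_i-\bar x)^2$. Thus $\rho_n\asymp n^{1-2a}$ for $a<1/2$, and $\rho_n\asymp\log n$ for $a=1/2$. The eigenvalues of $J_n$ have orders $n$ and $\rho_n$.

### 3.2 Selection and estimation

The theorem of [2] applies for no value of $a$, and the condition $\rho_n\gg\sqrt n$ holds only for $a<1/4$. Theorems 1 and 2 cover all $a\le1/2$. For $a<1/2$, we can use Theorem 3 and Lemma 1(ii) with $\gamma=2$ and large $k$. The global SCAD estimator with $1\ll n\lambda_n^2\ll n^{1-2a}$ then has the oracle property at almost every $\beta$.

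For $1/4<a<1/2$, the linear approximation of the model is in fact invalid. Put $\delta=\hat b-\beta$. Rate-consistency and $x_i\to1$ give $\delta_1+\beta_1\delta_2=o_p(\rho_n^{-1/2})$. The quadratic Taylor term at $x=1$ is therefore
$$
-\tfrac12\beta_1e^{\beta_2}\delta_2^2+o_p(\rho_n^{-1}).
$$
Since $\tau_2\asymp\rho_n^{-1/2}$, Theorem 2(ii) shows that the remainder vector has norm of order $\sqrt n/\rho_n\to\infty$. Hence $\delta^TJ_n(\beta)\delta\to\infty$ in probability. The coverage of the Wald ellipsoid based on $J_n(\beta)$ tends to zero, while the coordinatewise intervals and the $\chi^2$ limit of Theorem 2 remain valid.

## 4 Discussion

Theorem 4 shows that the thresholds in cases (a) and (b) are exact. Divergence of the smallest eigenvalue is also necessary in case (c). Otherwise some $\tau_j$ stays away from zero, and an estimator in the bounded set $\Theta$ cannot have the stated normal limit. The model in Theorem 4 is jointly analytic with unbounded inputs, so compactness cannot be dropped from (c).

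Exceptional parameters already occur at $\rho_n\asymp\sqrt n$, even for polynomials. Take
$$
f(x;\theta)=x\theta+(1-x)(\theta-1)^2,
$$
with $x_i=1$ when $i$ is a square and $x_i=0$ otherwise. Use $N(0,1)$ errors and the SCAD penalty with $\lambda_n\to0$. Then $J_n(\beta)\ge J_n(1)=m=\lfloor\sqrt n\rfloor$. At $\beta=1$, put $v=\sqrt m(\hat\theta-1)$ for a consistent local minimizer. With probability tending to one,
$$
v(1+2g_n^2v^2-2g_nZ_2)=Z_1,\qquad g_n=\sqrt{n-m}/m\to1,
$$
where $Z_1,Z_2$ are standard normal. It follows that
$$
\limsup_n\Pr(|v|>y)\le\Pr(Z_2\ge y^2/2)+\Pr(|Z_1|\ge y^3).
$$
For large $y$ this is smaller than the standard normal tail, so Theorem 2(ii) fails at $\beta=1$.

Our results concern fixed dimension and independent errors, so they do not replace the extensions in [4, 6]. Theorem 3 needs polynomial growth of $\rho_n$. At the slower rates allowed in cases (b) and (c), we treat local minimizers only, as [2] does.

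## 5 Conclusions

The oracle property does not require a well-conditioned information matrix or a valid linear approximation of the model. At typical parameter values, the required growth of the smallest eigenvalue is set by smoothness. The exact thresholds are $n^{1/k}$, $(\log n)^2$ and $1$ in the three classes considered. Extending them to inputs generated by feedback is a natural next problem.

## Appendix A. Auxiliary Inequalities

The first inequality is standard.

**Lemma A.1.** *Let $h_i$ be nonrandom functions on a unit cube whose absolute values and Lipschitz constants are at most $\ell_i$. If $\gamma\ge2$ and $\mathbb E|\epsilon_1|^\gamma<\infty$, then*
$$
\mathbb E\sup\Big|\sum_i\epsilon_ih_i\Big|^\gamma\le C\Big(\sum_i\ell_i^2\Big)^{\gamma/2}.
$$

*Proof.* Symmetrize with random signs and condition on $\epsilon$. Put $Y^2=\sum\epsilon_i^2\ell_i^2$. The resulting process is sub-Gaussian for the metric $Y|\theta-\theta'|$, and its value at one point is sub-Gaussian with scale $Y$. Chaining [17, Section 2.2] bounds the conditional $\gamma$th moment of its supremum by $CY^\gamma$. Minkowski's inequality gives $\mathbb EY^\gamma\le\mathbb E|\epsilon_1|^\gamma(\sum\ell_i^2)^{\gamma/2}$. ∎

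The second is a vector-valued, multivariate relative of the classical estimates for logarithmic derivatives of polynomials [18]. It is important that its constant does not depend on the dimension of the target space.

**Lemma A.2.** *Let $\omega:\mathbb C^s\to\mathbb C^N$ be a polynomial of degree at most $m$, and let $r>0$. In any real cube of side $h$,*
$$
\operatorname{vol}\Big\{b:\max_{\mathbb D(b,r)}|\omega|>e^s|\omega(b)|\Big\}\le C_s\,mrh^{s-1}.
$$

*Proof.* First let $v\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $v(z)\le m\log(1+|z|)+O(1)$. We claim that
$$
\operatorname{vol}\Big\{x\in\mathbb R:\sup_{|\zeta|\le r}v(x+\zeta)>v(x)+1\Big\}\le Cmr.\tag{A.1}
$$
By the representation theorem for subharmonic functions of order zero [19, Chapter 4], there is a positive measure $\mu$ of mass at most $m$ such that
$$
v(x+\zeta)-v(x)=\int\log\Big|1+\frac\zeta{x-a}\Big|\,d\mu(a)
$$
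whenever $v(x)$ is finite. This is the case for almost every real $x$.

Put $a^*=a+ir$ if $\operatorname{Im}a\ge0$, and $a^*=a-ir$ otherwise. Then $|x-a^*|\ge\max(r,|x-a|)$. Let $K(u)=2+\log(1/u)$ for $u\le1$, and $K(u)=2u^{-2}$ for $u>1$. For $|\zeta|\le r$,
$$
\log\Big|1+\frac\zeta{x-a}\Big|\le\operatorname{Re}\frac\zeta{x-a^*}+K\Big(\frac{|x-a|}r\Big).
$$
For $|x-a|>r$, this follows from $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ and $|a-a^*|=r$. For $|x-a|\le r$, the left side is at most $\log(2r/|x-a|)$, and the first term on the right is at least $-1$. Hence
$$
\sup_{|\zeta|\le r}v(x+\zeta)-v(x)\le r|g(x)|+\int K\Big(\frac{|x-a|}r\Big)d\mu(a),\qquad g(x)=\int\frac{d\mu(a)}{x-a^*}.
$$
The term involving $K$ has integral at most $10mr$ over $\mathbb R$.

The function $\varphi(x)=\int|\operatorname{Im}a^*|\,|x-a^*|^{-2}d\mu(a)$ is a mixture of Poisson kernels. It lies in $L^1\cap L^2$, with $\int\varphi\le\pi m$. We have $|\operatorname{Im}g|\le\varphi$, and $\operatorname{Re}g$ is the Hilbert transform $\mathcal H\varphi$. Kolmogorov's inequality [20, Chapter II] states that $\operatorname{vol}\{|\mathcal H\varphi|>y\}\le Cy^{-1}\int|\varphi|$. Together with Markov's inequality, this proves (A.1).

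Now assume $\omega\not\equiv0$, and define
$$
v_0=\log|\omega|,\qquad v_j(z)=\max_{|\zeta|\le r}v_{j-1}(z+\zeta e_j)\quad(1\le j\le s).
$$
Each $e^{v_j}$ is continuous, so each $v_j$ is plurisubharmonic. Also $v_0\le v_j\le m\log(1+|z|)+O(1)$. Apply (A.1) to $v_{j-1}$ on almost every real line parallel to $e_j$. By Fubini's theorem, $v_j\le v_{j-1}+1$ on the cube outside a set of volume at most $Cmrh^{s-1}$. Outside the union of these $s$ sets we have $v_s\le v_0+s$, as required. ∎

## Appendix B. Proof of Lemma 1

**Cases (a) and (b).** Cover $B$ by $O(h^{-s})$ disjoint grid cubes of side $h$ that meet $B$. For each cube, let $P$ be the Taylor polynomial of $G$ of degree $m$ at its center.

In case (a), take $m=k-1$ and $h=n^{-1/(2k)}$. On the concentric cube of side $3h$, the first and second derivatives of $G_i-P_i$ are bounded by $CL_ih^{k-1}$ and $CL_ih^{k-2}$. Rescale this cube and apply Lemma A.1. The left side of (2.2), with suprema over the tripled cube, is at most $C\sqrt nh^{k-1}=C\sqrt{t_n}$.

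In case (b), take $m=\lceil3\log n\rceil$ and a small fixed $h$. Cauchy's estimates give $\|\dot G-\dot P\|\le C\sqrt n2^{-m}\le C/n$ on the tripled cube. Since $\mathbb E|\epsilon|\le\sigma\sqrt n$, the bound $C\sqrt{t_n}$ holds again.

In both cases $m/h\le C\sqrt{t_n}$. Put $r_n=(\rho_nt_n)^{-1/4}$. Then $r_n=o(h)$ and $r_n\sqrt{\rho_n}\to\infty$, and (2.2) holds at every $\beta\in B$. Let $B_n$ be the set on which (2.1) holds. Each $\omega_I(P;\cdot)$ has degree at most $sm$, so Lemma A.2 gives
$$
\operatorname{vol}(B\setminus B_n)\le Cmr_n/h\le C(t_n/\rho_n)^{1/4}\to0.\tag{B.1}
$$

**Case (c).** Take $P=G$ and $r_n=\rho_n^{-1/4}$, and again define $B_n$ by (2.1). We use the ideal of Taylor coefficients, a device due to Bautin; see [21].

Fix a nonempty $I$ and a point $\beta^*\in B$. Every entry of $\omega_I(G;b)$ has the form $g(x,b)$ with $x\in\mathcal X^{|I|}$, for a single analytic function $g$. Expand
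$$
g(x,b)=\sum_\alpha a_\alpha(x)(b-\beta^*)^\alpha .
$$
The ring of holomorphic germs at a point $x^*$ is Noetherian. Hence, for some $m$, the germs $a_\alpha$ with $|\alpha|\le m$ generate all the others. In the local ring at $(x^*,\beta^*)$, the germ $g$ belongs to the ideal they generate modulo every power of the maximal ideal. By Krull's intersection theorem, it belongs to that ideal. Therefore
$$
|g(x,z)|^2\le C\sum_{|\alpha|\le m}|a_\alpha(x)|^2
$$
near $(x^*,\beta^*)$. By compactness, one choice of $C$, $m$ and an open polydisc $V$ about $\beta^*$ works for all $x\in\mathcal X^{|I|}$. Summing over the entries gives
$$
\sup_V|\omega_I(G;\cdot)|^2\le C\sum_{|\alpha|\le m}|\partial^\alpha\omega_I(G;\beta^*)|^2,
$$
with $C$ independent of $n$.

The sum on the right is positive for large $n$. Let $w_n$ be $\omega_I(G;\cdot)$ rescaled so that this sum equals one. The holomorphic functions $K_n(z,z')=w_n(z)^Tw_n(z')$ are uniformly bounded on $V\times V$. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to some $K$. This limit satisfies
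$$
\sum_{|\alpha|\le m}\partial_z^\alpha\partial_{z'}^\alpha K(\beta^*,\beta^*)=1 .
$$
At real points, $K(b,b')^2\le K(b,b)K(b',b')$. Thus the analytic function $K(b,b)$ is not identically zero, and so it is positive almost everywhere.

The $w_n$ are locally Lipschitz uniformly in $n$, and $r_n\to0$. At each real $\beta\in V$ with $K(\beta,\beta)>0$, the inequality in (2.1) for this $I$ therefore holds eventually along the further subsequence. Hence the volume of its failure set in $V\cap B$ tends to zero along the full sequence. A finite cover of $B$ and a union over $I$ finish this case.

**Proof of (i).** Let $P$ be the affine Taylor polynomial at $\beta$, and take $r_n=n^{-1/4}$. Then (2.1) is trivial. By Lemma A.1, the left side of (2.2) is $O(\sqrt nr_n)=o(\sqrt{\rho_n})$.

**Proof of (ii).** Let $N=2^l$. For all $N\le n<2N$, use the cubes and the degree chosen above for sample size $2N$, and the radius $(\rho_Nt_N)^{-1/4}$. Since $\rho_n$ is nondecreasing, (2.2) and the conditions on the radius still hold.

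Fix a cube and a nonempty $I$, and write $\omega^{(n)}=\omega_I(P;\cdot)$. Its entries are among those of $\omega^{(n+1)}$. Let $\phi$ be the vector of the $d\le C(\log N)^s$ monomials of degree at most $sm$, centered at the center of the cube. On the cube, $|\phi|^2\le d$. Put $\tilde\omega^{(n)}=(\omega^{(n)},\phi/\sqrt d)$. At real points,
$$
|\tilde\omega^{(n)}|^2=\phi^TA_n\phi,
$$
where the $d\times d$ Gram matrices $A_n\succeq\mathrm{Id}/d$ of the coefficients increase with $n$. The derivative bounds in case (a), and Cauchy's estimates in case (b), give $\operatorname{tr}A_n\le N^C$.

We can therefore split $[N,2N)$ into at most $Cd\log N$ runs, on each of which $\det A_n$ changes by a factor of at most two. If $n'$ is the last index in the run containing $n$, then $A_{n'}\preceq2A_n$. Indeed, the eigenvalues of $A_n^{-1}A_{n'}$ are at least one and have product at most two.

Apply Lemma A.2 to each $\tilde\omega^{(n')}$. For large $N$ and $\beta\in B$ in the cube, (2.2) and Assumption 1 give $|\omega^{(n)}(\beta)|\ge1$. Outside the exceptional sets, for $z$ in the polydisc,
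$$
|\omega^{(n)}(z)|\le|\tilde\omega^{(n')}(z)|\le e^s|\tilde\omega^{(n')}(\beta)|\le2e^s|\omega^{(n)}(\beta)| .
$$
As in (B.1), the set where (2.1) fails for some $n\in[N,2N)$ has volume at most
$$
C(\log N)^{s+1}(t_N/\rho_N)^{1/4}\le Cl^{-2}.
$$
The Borel–Cantelli lemma completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 2

Fix $R>0$ and let $\mathcal K=\{b\in\mathbb R^s:\max_j|b_j-\beta_j|\le3R/\sqrt{\rho_n}\}$. The estimates in Steps 1–3 are uniform on $\mathcal K$. We write $\omega$ for $\omega_{\{1,\dots,s\}}$, and $\omega_{-j}$ when the index $j$ is omitted.

**Step 1: the minors are nearly constant.** By (2.1), Cauchy's estimates and $r_n\sqrt{\rho_n}\to\infty$,
$$
|\omega_I(P;b)-\omega_I(P;\beta)|=o(|\omega_I(P;\beta)|).
$$
By (2.2), the smallest singular value of $\dot P(\beta)$ is at least $\sqrt{\rho_n}/2$. The identity
$$
\operatorname{tr}(\dot P^T\dot P)^{-1}=\sum_j|\omega_{-j}(P;\cdot)|^2/|\omega(P;\cdot)|^2
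$$
then shows that the smallest singular value of $\dot P$ is at least $\sqrt{\rho_n}/C$ throughout $\mathcal K$. By (2.2), the same is true of $\dot G$.

Consequently $\dot G=(\mathrm{Id}+E)\dot P$, where $E=(\dot G-\dot P)(\dot P^T\dot P)^{-1}\dot P^T$ has norm $o(1)$. The $j$th exterior power of $\mathrm{Id}+E$ differs from the identity by at most $(1+\|E\|)^j-1$ in norm. Hence
$$
|\omega_I(G;b)-\omega_I(G;\beta)|=o(|\omega_I(G;\beta)|)\quad\text{for all }I.\tag{C.1}
$$

Let $u_j(b)=\dot G(b)J_n(b)^{-1}e_j$. With all minors taken for $G$ at $b$, Cramer's rule gives
$$
u_j(b)^Tx=(-1)^{j-1}\frac{\langle x\wedge\omega_{-j},\omega\rangle}{|\omega|^2},\qquad|u_j(b)|=\tau_j(b)=\frac{|\omega_{-j}|}{|\omega|}.
$$
Thus (C.1) implies
$$
|u_j(b)-u_j(\beta)|=o(\tau_j),\qquad\text{where }\tau_j\le\rho_n^{-1/2}.\tag{C.2}
$$

**Step 2: the projected noise is nearly constant.** Let $\Pi_G(b)$ and $\Pi_P(b)$ be the orthogonal projections onto the ranges of $\dot G(b)$ and $\dot P(b)$. We show that
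$$
\sup_{b\in\mathcal K}|\Pi_G(b)\epsilon-\Pi_G(\beta)\epsilon|=o_p(1).\tag{C.3}
$$
For an $s$-vector $w$, let $T_wx$ be the contraction of $w$ with $x\in\mathbb R^n$. The operator $T_w$ is linear in $w$ and has squared Hilbert–Schmidt norm $s|w|^2$. In particular, $\mathbb E|T_w\epsilon|^2=s\sigma^2|w|^2$. With $w(b)=\omega(P;b)/|\omega(P;\beta)|$, we have
$$
\Pi_P(b)=T_{w(b)}^TT_{w(b)}/|w(b)|^2 .
$$
Expand $w(b)=\sum_\alpha w_\alpha\{(b-\beta)/r_n\}^\alpha$. By (2.1), $|w_\alpha|\le2e^s$, so
$$
\mathbb E\sup_{\mathcal K}|T_{w(b)-w(\beta)}\epsilon|\le C\sum_{\alpha\ne0}\Big(\frac{3R}{r_n\sqrt{\rho_n}}\Big)^{|\alpha|}\to0 .
$$
This proves (C.3) with $P$ in place of $G$. It also gives $\sup_{\mathcal K}|\Pi_P\epsilon|=O_p(1)$.

By (2.2) and the singular value bounds, $\|(\mathrm{Id}-\Pi_G)\Pi_P\|=o(1)$. Since $\dot P^T(\epsilon-\Pi_P\epsilon)=0$, we also have
$$
|\Pi_G(\epsilon-\Pi_P\epsilon)|\le C\rho_n^{-1/2}|(\dot G-\dot P)^T(\epsilon-\Pi_P\epsilon)|=o_p(1).
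$$
Therefore $\Pi_G\epsilon-\Pi_P\epsilon=o_p(1)$ uniformly, and (C.3) follows.

**Step 3: new coordinates.** Let $U$ be an $n\times s$ matrix whose columns form an orthonormal basis of the range of $\dot G(\beta)$. Define
$$
Z(b)=U^T\{G(b)-G(\beta)\}.
$$
The Gale–Nikaido theorem [22] states that a differentiable map from a closed rectangle in $\mathbb R^s$ to $\mathbb R^s$ is injective if all principal minors of its Jacobian are everywhere positive. For the map $b\mapsto\dot G(\beta)^TG(b)$, the Cauchy–Binet formula shows that these minors are $\langle\omega_I(G;\beta),\omega_I(G;b)\rangle$. They are positive for large $n$ by (C.1). Since $Z$ differs from this map by an invertible affine transformation, $Z$ is injective on $\mathcal K$.

If $x$ lies in the range of $\dot G(b)$, then $x\wedge\omega(G;b)=0$. Hence
$$
|x-UU^Tx|=\frac{|x\wedge\{\omega(G;\beta)-\omega(G;b)\}|}{|\omega(G;\beta)|}=o(|x|).
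$$
It follows that $\dot Z$ is invertible, and that $A=\dot G\dot Z^{-1}$ satisfies $U^TA=\mathrm{Id}$ and $\|A-U\|=o(1)$. The $j$th row of $\dot Z^{-1}$ is $u_j(b)^TA(b)$. By (C.2), this row equals $u_j(\beta)^TU+o(\tau_j)$ and has norm at most $2/\sqrt{\rho_n}$.

For $|z|\le R$, lift the segment from $0$ to $z$ through the local diffeomorphism $Z$, starting at $\beta$. Each coordinate of the lift moves by at most $2R/\sqrt{\rho_n}$. The lift thus never reaches the boundary of $\mathcal K$, and it extends over the whole segment. So $\Psi=Z^{-1}$ is defined on $\{|z|\le R\}$. Integrating its derivative gives, uniformly on this ball,
$$
\Psi_j(z)-\beta_j=u_j(\beta)^TUz+o(\tau_j),\qquad G(\Psi(z))-G(\beta)=Uz+o(1).\tag{C.4}
$$

**Step 4: the criterion in the new coordinates.** Put $W_n=U^T\epsilon$. The squared norm of the $i$th row of $U$ is at most $|\nabla f_i(\theta_0)|^2/\rho_n$, which tends to zero uniformly in $i$. The Lindeberg theorem gives $W_n\overset d\to N(0,\sigma^2\mathrm{Id})$.

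By (C.3), $A^T\epsilon=A^T\Pi_G\epsilon=W_n+o_p(1)$. Together with (C.4), this yields
$$
\nabla_zS_n(\Psi(z),0)=2(z-W_n)+o_p(1)\quad\text{uniformly for }|z|\le R.\tag{C.5}
$$
The gradient of the penalty in these coordinates is $o(1)$, by Assumption 2(1) and $|\nabla\Psi_j|\le2/\sqrt{\rho_n}$. Hence (C.5) also holds for $Q_n$.

Finally, Lemma A.1 applied to the functions $\partial_jf_i$, together with the Cauchy–Schwarz inequality, gives
$$
|\partial_jS_n(\theta)|\le O_p(\sqrt n)+C\sqrt n\,|F(\theta)-F(\theta_0)|\tag{C.6}
$$
uniformly over $\theta\in\Theta$ and $j\le p$.

**Proof of Theorem 1.** Steps 1–4 hold for each fixed $R$, and so for some sequence $R_n\to\infty$. Let $\hat z$ minimize $Q_n(\Psi(z),0)$ over $|z|\le R_n$. With probability tending to one, (C.5) shows that the outward derivative is positive on the boundary. Then $\hat z$ is interior, and $\hat z=W_n+o_p(1)$. Put $\hat b=\Psi(\hat z)$. It is a local minimizer of $Q_n(\cdot,0)$, and $(\hat b,0)$ is rate-consistent by (C.4).

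By (C.6) and Assumption 2(2), with probability tending to one,
$$
|\partial_jS_n(\hat b,0)|<n\inf_{0<t\le n^{-1/2}}q_{\lambda_n}(t)\qquad\text{for all }j>s.
$$
By continuity this inequality persists near $(\hat b,0)$. The mean value theorem then gives $Q_n(b,c)\ge Q_n(b,0)\ge Q_n(\hat b,0)$ in a neighborhood of that point. ∎

**Proof of Theorem 2.** Part (i) uses the argument of [2, 3]. With probability tending to one, $\hat\theta$ is interior and no $\hat b_j$ is zero. If $\hat\theta_j\ne0$ for some $j>s$, stationarity and (C.6) give $nq_{\lambda_n}(|\hat\theta_j|)=O_p(\sqrt n)$. Since $\hat\theta_j=O_p(n^{-1/2})$, Assumption 2(2) shows that this event has probability tending to zero. This argument does not use $\beta\in B_n$.

By (i) and rate-consistency, for large fixed $R$ the event $\{\hat c=0,\ \hat b\in\mathcal K,\ |Z(\hat b)|<R\}$ eventually has probability arbitrarily close to one. On this event, injectivity gives $\hat b=\Psi(\hat z)$ with $\hat z=Z(\hat b)$. Stationarity and (C.5) give $\hat z=W_n+o_p(1)$. By (C.4),
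$$
\hat b_j-\beta_j=u_j(\beta)^TUW_n+o_p(\tau_j)=u_j(\beta)^T\epsilon+o_p(\tau_j).
$$
The vectors $U^Tu_j(\beta)/\tau_j$ have unit length and Gram matrix $\Sigma_n$. The limit of $W_n$ and (C.2) now prove (ii).

Integrating (C.5) from $0$ to $\hat z$ gives $S_n(\theta_0)-S_n(\hat\theta)=|W_n|^2+o_p(1)$, which proves (iii). ∎

## Appendix D. Proof of Theorem 3

Put $D(\theta)=|F(\theta)-F(\theta_0)|^2$ and $M(\theta)=\epsilon^T\{F(\theta)-F(\theta_0)\}$. We first show that
$$
\sup_\Theta\{2|M|-D/2\}=O_p(1).\tag{D.1}
$$
For $R\ge1$, let $r=\min\{1,\sqrt{R/\rho_n}\}$ and $h=(R/n)^{1/(2k)}$. By (2.3), the set $\{D\le R\}$ is covered by at most $C(1+r/h)^p$ boxes in $\Theta$ with sides at most $h$.

On each box write $F-F(\theta_0)=P+E$, where $P$ is the Taylor polynomial of degree $k-1$ at the center. After rescaling the box to a unit cube, the absolute value and Lipschitz constant of $E_i$ are at most $CL_ih^k$. Hence $|E|\le C\sqrt R$, and Lemma A.1 gives $\mathbb E\sup|\epsilon^TE|^\gamma\le CR^{\gamma/2}$.

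The values of $P$ lie in a nonrandom subspace of bounded dimension. The projection of $\epsilon$ onto that subspace has bounded $\gamma$th moment, by Lemma A.1 applied to constant functions. Also $|P|\le C\sqrt R$ wherever $D\le R$. Markov's inequality and a union bound give
$$
\Pr\Big(\sup_{D\le R}|M|>R/8\Big)\le C(1+r/h)^pR^{-\gamma/2}.
$$

Let $\kappa=\max(1,p/\gamma)$. The growth assumptions give $n^{1/k}\le C\rho_n^{1/\kappa}$, and $r\le(R/\rho_n)^{1/(2\kappa)}$. Therefore $r/h\le CR^{1/(2\kappa)-1/(2k)}$. Since $p/\kappa\le\gamma$, the probability above is at most $C(R^{-1}+R^{-p/(2k)})$.

Sum over $R=2^lR_0$, $l\ge0$. Outside an event whose probability tends to zero as $R_0\to\infty$, uniformly in large $n$, we get $|M|\le\max(R_0,2D)/8$ on $\Theta$. This proves (D.1).

For a global minimizer, $Q_n(\hat\theta)\le Q_n(\theta_0)$ now implies
$$
\tfrac12D(\hat\theta)+n\sum_{j>s}p_{\lambda_n}(|\hat\theta_j|)\le O_p(1)+n\sum_{j\le s}\{p_{\lambda_n}(|\beta_j|)-p_{\lambda_n}(|\hat b_j|)\}.
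$$
The right side is $o_p(\rho_n)$, so $\hat\theta-\theta_0\to0$ in probability by (2.3). Assumption 2(1) then bounds the last term by $o(\sqrt{\rho_n})|\hat b-\beta|=o(1)D(\hat\theta)^{1/2}$. It follows that $D(\hat\theta)=O_p(1)$ and that $np_{\lambda_n}(|\hat\theta_j|)=O_p(1)$ for $j>s$.

Assumption 2(2) gives $np_{\lambda_n}(n^{-1/2})\to\infty$. By monotonicity, $|\hat\theta_j|<n^{-1/2}$ for all $j>s$ with probability tending to one. Together with (2.3), this shows that $\hat\theta$ is rate-consistent. The proof of Theorem 2 now applies. ∎

## Appendix E. Proof of Theorem 4

We construct a model curve that is a helix on the scale of the noise. Take $\Theta=[\frac12,3]$. Choose a rapidly increasing sequence $n_l$ such that
$$
\rho_{n_l}\le Ct_{n_l},\qquad n_{l-1}\le n_l/10,\qquad\sum_{j<l}\rho_{n_j}=o(\rho_{n_l}).
$$
Put $\nu_l=\eta\sqrt{\rho_{n_l}}$ for a small fixed $\eta>0$, and $M_l=\lfloor n_l/5\rfloor$.

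At odd indices set $f_{2j-1}(\theta)=(\rho_{2j}-\rho_{2j-2})^{1/2}\theta$, with $\rho_0=0$. Among the even indices in $(n_{l-1},n_l]$, assign $M_l$ indices to each of the functions
$$
M_l^{-1/2}\cos(\nu_l\theta),\qquad M_l^{-1/2}\sin(\nu_l\theta).
$$
Set the remaining functions to zero. All of these have the form $f(x;\theta)=x^{(1)}\theta+x^{(2)}\cos(x^{(3)}\theta+x^{(4)})$.

The odd indices give (2.3) and $J_n\ge\rho_n$ for every $n$. In case (a), $M_l^{-1/2}\nu_l^k$ is bounded. In case (b), choose $\eta$ so that $\nu_l\le\frac12\log n_l$; the functions are then uniformly bounded on a bounded complex neighborhood of $\Theta$ within $|\operatorname{Im}\theta|<1$. In both cases the gradients are uniformly bounded, and conditions 1–3 of Assumption 1 hold.

Take $n=n_l$ and $\delta_l=2\pi/\nu_l$. The information does not depend on $\beta$, and equals
$$
J_n=\rho_n+O(1)+\sum_{j\le l}\nu_j^2=\rho_n\{1+\eta^2+o(1)\}.
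$$
The trigonometric functions of block $l$ have period $\delta_l$, and the earlier blocks contribute at most $\delta_l^2\sum_{j<l}\nu_j^2=o(1)$ to $|F(\beta+\delta_l)-F(\beta)|^2$. Hence, uniformly in $\beta$,
$$
\delta_l\sqrt{J_n}\to\frac{2\pi}\eta\sqrt{1+\eta^2},\qquad|F(\beta+\delta_l)-F(\beta)|\to\frac{2\pi}\eta.\tag{E.1}
$$

Suppose that the distance in Theorem 4 tends to zero in measure on a set $H$ of positive measure. It then tends to zero uniformly on sets $H_n\subset H$ with $\operatorname{vol}(H\setminus H_n)\to0$. Since $\operatorname{vol}(H\cap(H-\delta_l))\to\operatorname{vol}(H)$, for large $l$ there is a point $\beta_l$ such that both $\beta_l$ and $\beta_l+\delta_l$ lie in $H_{n_l}$.

Test between these two values by comparing $\tilde\beta_{n_l}$ with their midpoint. By the first limit in (E.1), the sum of the two error probabilities tends to $2\Phi(-\pi\sqrt{1+\eta^2}/\eta)$. By the Neyman–Pearson lemma, this sum is at least
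$$
2\Phi\big(-\tfrac12|F(\beta_l+\delta_l)-F(\beta_l)|\big)\to2\Phi(-\pi/\eta).
$$
The latter limit is strictly larger, which is a contradiction. ∎
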